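# THE RESOLUTION OF GRADIENT PENALIZED CATEGORICAL LATENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DreamerV3 encodes each observation in $K$ categorical variables of $C$ classes, and gradient penalized latent dynamics (GPLD) limits the squared Jacobian of their probabilities. A posterior that changes slowly has difficulty telling nearby states apart, and we determine how much accuracy this costs. For a state uniform on the $d$-dimensional cube and a mean Jacobian energy $E\le C^{2/d}$, put $B=KCE\ge e$, $\gamma=d/(d+2)$ and $K_0=\log\log B/\log(1/\gamma)$. The least mean squared reconstruction error over all posteriors is of order

$$\frac{B^{-(1-\gamma^K)}}{1+(K-K_0)_+},$$

with constants that depend only on $d$. Each of the first $K_0$ variables improves the exponent. With many variables the error is of order $1/(K^2CE)$, whereas the same budget on logits forces an error of order at least $1/(1+KE)$ for every $C$. For fixed $K$ we also find the largest mutual information up to an additive constant, and show that near-optimal posteriors must be hierarchical: the $j$-th most probable of the sampled classes typically has probability of order $B^{\gamma^j}/C$.

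## 1 INTRODUCTION

A latent world model asks two things of its posterior: it should identify the state, and it should respond gently when the state changes. In DreamerV3 the posterior is a table of $K$ rows, each a distribution over $C$ classes, and one class is drawn independently from every row (Hafner et al., 2025). GPLD penalizes the mean squared Frobenius norm of the rows' Jacobians and improves sample efficiency in continuous control (Sonigra & Kumar, 2026; Anonymous, 2027). The latter paper chooses to penalize probabilities rather than logits, and tests whether trained models evade the penalty by sharpening their rows.

This leaves open how precisely a table with a given penalty can locate the state. The standard bounds do not settle it. Counting the $C^K$ codes gives an error of order at least $C^{-2K/d}$ (Zador, 1982), which ignores the penalty. Bounds based on Fisher information (Gill & Levit, 1995) give nothing unless probabilities are kept away from zero. We answer the question up to constant factors, uniformly in the shape of the table.

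**Contributions.** We prove three results.

1. **The optimal error under a Jacobian budget** (Sections 2 to 4). Earlier work optimizes nested periodic codes within a prescribed family (Mathis et al., 2012; Wei et al., 2013), or maximizes Fisher information under a squared-slope budget and Gaussian noise (Papadimitriou, 2016). We give matching bounds on the reconstruction error itself, over all tables.
2. **The information capacity of the table** (Section 4.2). For fixed $K$ it is $\frac d2(1-\gamma^K)\log B+O(1)$ nats. The error bound therefore reflects typical samples as well as the mean.
3. **A forced hierarchy among the rows** (Section 4.3). The penalty treats all rows alike, yet near-optimal tables must use $K$ different levels of confidence, which we identify.

Further connections are collected in Appendix A, and all proofs are in Appendix B.

## 2 WHAT A JACOBIAN BUDGET BUYS

**Setting.** Let $X$ be uniform on $U=[0,1]^d$. A *table* $\Pi=(\pi_1,\dots,\pi_K)$ consists of maps $\pi_k:U\to\Delta^{C-1}$ with entries in the Sobolev space $H^1(U)$. Given $X$, the coordinates of the code $Z=(Z_1,\dots,Z_K)$ are independent, with $Z_k\sim\pi_k(X)$. The expected GPLD penalty and the reconstruction error are

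$$\mathcal R(\Pi)=\frac1K\sum_{k=1}^K\mathbb E\,\|J_{\pi_k}(X)\|_F^2,\qquad D(\Pi)=\min_g\,\mathbb E\,\|X-g(Z)\|_2^2 .$$

Let $D^\star(K,C,E)$ be the infimum of $D(\Pi)$ over tables with $\mathcal R(\Pi)\le E$, and write

$$\gamma=\frac d{d+2},\qquad B=KCE,\qquad K_0=\frac{\log\log B}{\log(1/\gamma)} .$$

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

**Theorem 1** (Optimal error)**.** *For all $K\ge1$, $C\ge2$ and $E\le C^{2/d}$ with $B\ge e$,*

$$D^\star(K,C,E)\;\asymp\;\frac{B^{-(1-\gamma^K)}}{1+(K-K_0)_+}. \tag{1}$$

*The lower bound also holds when $E>C^{2/d}$.*

At $E=C^{2/d}$ a single row already reaches the unconstrained quantization error $C^{-2/d}$, so the range of $E$ cannot be enlarged by more than a constant factor. The formula contains the following regimes.

| Number of rows | Order of the optimal error |
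|---|---|
| $K=1$ | $(CE)^{-2/(d+2)}$ |
| $K\le K_0$ | $(KCE)^{-(1-\gamma^K)}$ |
| $K=K_0+O(1)$ | $1/(KCE)$ |
| $K\ge2K_0$ | $1/(K^2CE)$ |

**Probabilities against logits.** If the budget $E$ is placed on the logit Jacobians instead, the van Trees inequality gives $D\gtrsim1/(1+KE)$ for every $C$ (Appendix B.4). The two penalties therefore obey different scaling laws. Under the logit budget, no number of classes drives the error to zero, and adding rows lowers it no faster than $1/K$. Under the GPLD budget, either enlargement drives it to zero, and adding rows eventually does so as $1/K^2$.

## 3 BUILDING A TABLE THAT ATTAINS THE BOUND

**Splitting classes.** Replace each class of a row by $M$ equally likely copies. The reconstruction error does not change, the row's Jacobian energy is divided by $M$, and its entropy rises by $\log M$. This is a second way to lower the penalty without losing information, and it moves entropy in the opposite direction from sharpening. It also explains why $C$ enters (1) through the product $CE$. We call $C\,\mathbb E\|J_{\pi_k}\|_F^2$ the *cost* of row $k$, so that $\mathcal R\le E$ means a total cost of at most $B$.

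**A ladder of scales.** Suppose the decoder knows the state to within $\rho$. A row can refine this to $r$ by rounding the state at random to a grid of spacing $r$, and reporting the grid point modulo a period of order $\rho$. This takes about $(\rho/r)^d$ classes. Once the remaining classes are used for splitting, the cost is of order $(\rho/r)^d r^{-2}$. Equating it with $B$ gives

$$r=\rho^{\gamma}B^{-1/(d+2)} .$$

Starting from $\rho=1$, $K$ such steps reach $r^2=B^{-(1-\gamma^K)}$. After $K_0$ steps this is within a constant factor of the fixed point $1/B$, and the ladder stalls.

**Rare classes.** Any $N$ remaining rows can go further. Sharing a cost of $B$, a binary row can have slope about $\sqrt{B/N}$. Its probability of firing can thus rise from zero to $1/N$ over a distance $1/\sqrt{NB}$. With constant probability one of the $N$ rows fires, and it rules out every state at which its firing probability is zero. This produces the denominator of (1).

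## 4 WHY NO TABLE DOES BETTER

### 4.1 SHARP ROWS MOVE SLOWLY

Let $\alpha=d/(d+1)$ and let $u$ be the uniform row. Define the *affinity* of two distributions and the *sharpness* of a row by

$$\mathcal A(q,q')=\sum_c q_c^{\alpha}(q'_c)^{1-\alpha},\qquad T(q)=-(d+1)\log\mathcal A(q,u)\ge0 .$$

Sharpness is $\log C$ minus the Rényi entropy of order $\alpha$.

**Lemma 1.** *For any $q,q'\in\Delta^{C-1}$, the total variation distance satisfies*

$$\mathrm{TV}(q,q')^{d+2}\le e^{-T(q)}\,C\,\|q-q'\|_2^2 .$$

A row of low sharpness carries little information. By Lemma 1, a row of high sharpness is nearly constant on small cells, so it reveals little beyond which cell contains the state. The lower bound sorts the rows by sharpness at each state and finds a cell size at which every row falls under one of these two descriptions. The rows may exchange roles from one state to another.

### 4.2 IS THE EXPONENT DUE TO RARE ERRORS?

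Mean squared error can be dominated by rare decoding failures. For fixed $K$, the exponent in (1) also governs typical samples. Put $I^\star=\frac d2(1-\gamma^K)\log B$.

**Theorem 2** (Capacity)**.** *Let $B\ge e$, and let implied constants depend only on $d$ and $K$. Every table with $\mathcal R\le E$ has $I(X;Z)\le I^\star+O(1)$, and for every decoder $g$ and $\varepsilon\in(0,1]$,*

$$\Pr\big(\|X-g(Z)\|_2^2\le\varepsilon B^{-(1-\gamma^K)}\big)=O(\varepsilon^{\gamma/2}).$$

*If $E\le C^{2/d}$, some table with $\mathcal R\le E$ has $I(X;Z)\ge I^\star-O(1)$.*

DreamerV3 mixes a fraction $\beta$ of the uniform distribution into each row. Mixing lowers $\mathcal R$, and with probability $(1-\beta)^K$ the whole code is drawn from the unmixed table. Fix $K$ and $\beta$ with $(1-\beta)^K>1/2$, which includes $K=32$ and $\beta=0.01$. In the range of Theorem 1, the two theorems and Markov's inequality then show that the optimal *median* squared error among mixed tables is still of order $B^{-(1-\gamma^K)}$.

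### 4.3 MUST THE ROWS SPECIALIZE?

The ladder gives each row a different level of confidence. Every near-optimal table must use the same levels. Let $s_1\ge\dots\ge s_K$ be the probabilities $\pi_{k,Z_k}(X)$ of the sampled classes, in decreasing order.

**Theorem 3** (Forced hierarchy)**.** *For all $d$, $K$, $M\ge1$ and $\eta\in(0,1)$ there are $\Lambda$ and $B_0$ with the following property. If $B\ge B_0$, $\mathcal R(\Pi)\le E$ and $D(\Pi)\le MB^{-(1-\gamma^K)}$, then with probability at least $1-\eta$,*

$$\big|\log(Cs_j)-\gamma^j\log B\big|\le\Lambda\qquad\text{for all }j=1,\dots,K .$$

In particular, $s_1$ is of order $(KE/C^{2/d})^{\gamma}$. When $E\ll C^{2/d}$, even the most probable sampled class has small probability, so near-optimal tables are far from one-hot.

## 5 SCOPE AND LIMITATIONS

The results describe what a posterior can represent, and do not show that training finds these tables. The constants can be exponential in $d$, and the ladder needs $C\ge10^d$, so (1) is not a numerical prediction for a $32\times16$ table. The state coordinates are fixed, whereas a learned encoder can also lower the penalty by rescaling them. Any density bounded above and below on the cube gives (1) up to constants depending on those bounds.

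The $1/K^2$ regime needs very small probabilities. A floor of $\beta/C$ on every entry forces $D\gtrsim1/(1+B/\beta)$ (Appendix B.4). Our lower bounds remain valid under such a floor, but we do not determine the optimal mean squared error there.

## 6 CONCLUSION

Under the GPLD penalty, the best accuracy of a categorical latent depends on the number of rows and on the product $KCE$. It is attained by splitting classes, arranging up to about $\log\log(KCE)$ rows from coarse to fine, and giving further rows rare classes. A given value of the penalty therefore constrains a large table much less than a small one, by the amount in (1).

## A EXTENDED RELATED WORK

**Smooth and periodic codes.** Penalizing an encoder's Jacobian energy goes back at least to Rifai et al. (2011). Our constructions use two known devices: randomized rounding to neighboring grid points (see Pagès & Wilbertz, 2010), and resolving a periodic label with a coarser estimate (Zamir et al., 2002; Mathis et al., 2012). Wei et al. (2013) minimize the number of neurons in a nested code and obtain a constant ratio between scales. Under a Jacobian budget, the logarithm of that ratio instead decays geometrically.

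**Non-regular rates.** Bethge et al. (2002) show that Fisher information can misjudge population codes. Errors of order $1/K^2$ are familiar for $K$ hard thresholds (Goyal, 2011). Such thresholds have infinite Jacobian energy, and Theorem 1 obtains the same rate with bounded mean energy.

**Converse techniques.** Bounding estimation error through generalized information measures is due to Ziv & Zakai (1973); see also Merhav (2012). Lemma 3 below is a form of the Rényi moment–entropy inequality (Lutwak et al., 2004), and (7) is a standard information-spectrum step (Verdú & Han, 1994). The new part of the converse is the use of Lemma 1 to assign scales to rows, together with the selection of a scale that loses no factor in $K$.

## B PROOFS AND DERIVATIONS

### B.1 THE LOWER BOUND IN THEOREM 1

Fix a table with $\mathcal R\le E$, write $D=D(\Pi)$, and let $P_x$ be the law of $Z$ given $X=x$. Affinity is multiplicative over product distributions and satisfies $\mathcal A(q,q')\ge\sum_c\min(q_c,q'_c)=1-\mathrm{TV}(q,q')$. For $r\le1$, the cube $U$ can be partitioned into $\lesssim r^{-d}$ cells of diameter at most $r$.

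**Proof of Lemma 1.** Put $a_c=(q_c-q'_c)_+$ and $\theta=1/(d+2)$, so that $\alpha(1-\theta)+2\theta=1$. Hölder's inequality gives

$$\mathrm{TV}(q,q')=\sum_ca_c\le\Big(\sum_ca_c^\alpha\Big)^{1-\theta}\Big(\sum_ca_c^2\Big)^{\theta}.$$

Now use $\sum_ca_c^\alpha\le\sum_cq_c^\alpha=(Ce^{-T(q)})^{1/(d+1)}$ and $(1-\theta)/(d+1)=\theta$. □

**Lemma 2** (Lipschitz on a large set)**.** *There is $L=L(d)\ge1$ such that for each $\eta\in(0,1)$, some set $\Omega\subseteq U$ of measure at least $1-\eta$ satisfies*

$$C\sum_k\|\pi_k(x)-\pi_k(y)\|_2^2\le\frac{LB}{\eta}\|x-y\|_2^2\qquad(x,y\in\Omega). \tag{2}$$

*Proof.* For $f\in H^1(U)$ there is $G\ge0$ with $\|G\|_{L^2}\lesssim\|\nabla f\|_{L^2}$ such that $|f(x)-f(y)|\le\|x-y\|_2(G(x)+G(y))$ for all $x,y$ outside a null set (Hajłasz, 1996). Apply this to each entry of the table and put $\Gamma=C\sum_{k,c}G_{k,c}^2$, so that $\int\Gamma\lesssim B$. The left side of (2) is at most $2\|x-y\|_2^2(\Gamma(x)+\Gamma(y))$. Take $\Omega=\{\Gamma\le\eta^{-1}\int\Gamma\}$ with the null sets removed. □

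**Lemma 3.** *For every distribution $Q$ on codes, $\big(\int_U\mathcal A(P_x,Q)\,dx\big)^{d+1}\lesssim D^{d/2}$.*

*Proof.* There are finitely many codes, so $D>0$. Let $g$ be the optimal decoder and $w(x,z)=D+\|x-g(z)\|_2^2$. Since $\alpha=d(1-\alpha)$, Hölder's inequality gives

$$\int_U\sum_z(P_x(z)w)^\alpha\,(Q(z)w^{-d})^{1-\alpha}dx\le(2D)^\alpha\Big(\int_{\mathbb R^d}(D+\|x\|_2^2)^{-d}dx\Big)^{1-\alpha}.$$

The left side is $\int_U\mathcal A(P_x,Q)\,dx$, and the last integral is a finite multiple of $D^{-d/2}$. □

**Lemma 4** (Testing one scale)**.** *Let $S\subseteq U$ have measure $|S|>0$, and let $r\in(0,1]$. Suppose each $x\in S$ has a set $W(x)$ of $i$ rows such that*

$$\sum_{k\in W(x)}T(\pi_k(x))\le H,\qquad\sum_{k\notin W(x)}\mathrm{TV}(\pi_k(x),\pi_k(y))\le\tfrac14$$

*for all $y\in S$ with $\|x-y\|_2\le r$. Then $D\gtrsim|S|^4\,r^2\,(2^ie^H)^{-2/d}$.*

*Proof.* Choose a point $y\in S$ in each of the $N\lesssim r^{-d}$ cells that meet $S$. Set $q_k^y=(\pi_k(y)+u)/2$ for $k\in W(y)$, and $q_k^y=\pi_k(y)$ otherwise. Let $Q=N^{-1}\sum_y\bigotimes_kq_k^y$.

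Take $x\in S$ in the cell of $y$ and write $h_k=\mathrm{TV}(\pi_k(x),\pi_k(y))$. Then

$$\mathcal A(\pi_k(x),q_k^y)\ge\begin{cases}(2e^{T(\pi_k(x))})^{-1/(d+1)},&k\in W(y)\cap W(x),\\ 2^{-1/(d+1)}(1-h_k),&k\in W(y)\setminus W(x),\\ 1-h_k,&k\notin W(y).\end{cases}$$

The hypothesis, applied at both $x$ and $y$, shows that the $h_k$ with $k\notin W(x)\cap W(y)$ sum to at most $1/2$. Since $T\ge0$, multiplying over rows gives $\mathcal A(P_x,Q)\ge\frac12(N2^ie^H)^{-1/(d+1)}$. Integrate over $S$, apply Lemma 3, and use $2(d+1)/d\le4$. □

**Choosing the scale.** Put $t_j=\gamma^{K-j}\log B$ for $0\le j\le K$. Since $t_{j+1}-t_j=2t_j/d$,

$$\sum_{j<i}t_j=\frac d2(t_i-t_0),\qquad\text{and}\qquad\frac{e^{t_0}}B=B^{-(1-\gamma^K)}. \tag{3}$$

Let $a=2d+1$, $\kappa=\frac12\log(1/\gamma)$ and $H_i=\sum_{j<i}(t_j-a)$. Take $\Omega$ from Lemma 2 with $\eta=1/2$.

For $x\in\Omega$, sort the sharpnesses of the rows as $T_1\le\dots\le T_K$. Let $i(x)$ be the largest $i\in\{0,\dots,K\}$ with $T_1+\dots+T_i\le H_i$; the value $i=0$ always qualifies. Because $|\Omega|\ge1/2$, there is an $i$ for which $S=\{x\in\Omega:i(x)=i\}$ has measure at least $2^{-i-2}$. Fix this $i$.

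For $x\in S$ and $j>i$, maximality gives $T_{i+1}+\dots+T_j>H_j-H_i$. The largest summand is $T_j$, so the inequality of arithmetic and geometric means yields

$$T_j\ge\frac{t_i+\dots+t_{j-1}}{j-i}-a\ge t_i\,e^{\kappa(j-i-1)}-a. \tag{4}$$

In both cases below, $\varepsilon\in(0,1]$ is a small constant depending only on $d$.

**Case $t_i\ge1$.** By (4), $T_j\ge t_i+\kappa(j-i-1)-a$ for $j>i$. Put $r^2=\varepsilon e^{t_i}/B\le1$, and let $W(x)$ be the $i$ least sharp rows. For $y\in S$ within distance $r$ of $x$, Lemma 1 and (2) bound the summed total variation of the other rows by

$$\sum_{l\ge0}\big(2L\varepsilon e^{a-\kappa l}\big)^{1/(d+2)}\le\tfrac18 . \tag{5}$$

Lemma 4 with $H=H_i$, together with (3), gives

$$D\gtrsim2^{-4i}\,\frac{e^{t_i}}B\,2^{-2i/d}\,e^{t_0-t_i+2ai/d}\ge\frac{e^{t_0}}B,$$

since $2a/d=4+2/d$. This is at least the right side of (1).

**Case $t_i<1$.** If $i\ge1$, then $H_i<0$, which contradicts $T\ge0$. Hence $i=0$ and $|S|\ge1/4$. Moreover $t_0=e^{-2\kappa m}$ with $m=K-K_0$, so $m>0$. Put $n=\lceil2m\rceil$ and $r^2=\varepsilon/(nB)$.

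For $j>n$, (4) gives $T_j\ge\kappa(j-n-1)-a$. At distance at most $r$ within $S$, these rows have summed total variation at most $1/8$, as in (5). At most $n$ rows remain. By Cauchy–Schwarz and (2), their summed total variation is at most $\frac12\sqrt{n\cdot2LBr^2}\le1/8$. Lemma 4 with $W(x)=\emptyset$ and $H=0$ gives

$$D\gtrsim\frac1{nB}\gtrsim\frac{e^{t_0}}{(1+m)B}.$$

Neither case used an upper bound on $E$. □

### B.2 THE UPPER BOUND IN THEOREM 1

**Periodic rounding.** For a spacing $r>0$ and $v\in\mathbb Z^d$, let $\varphi_v(x)=\prod_{l=1}^d(1-|x_l/r-v_l|)_+$. For an integer $p\ge2$ and $\nu\in(\mathbb Z/p\mathbb Z)^d$, let $\Phi_\nu=\sum_{v\equiv\nu}\varphi_v$. The functions $\varphi_v$ that are nonzero at a given point have distinct residues, so

$$\sum_\nu\Phi_\nu=1,\qquad\sum_\nu\|\nabla\Phi_\nu\|_2^2\le\frac{2d}{r^2}\quad\text{almost everywhere}. \tag{6}$$

Suppose $\|x-\hat x\|_\infty\le\rho$, $r\le\rho$, $p\ge4\rho/r$ and $\Phi_\nu(x)>0$. Some $v\equiv\nu$ has $\|x-rv\|_\infty<r$, and hence $\|rv-\hat x\|_\infty<2\rho$. No other $v\equiv\nu$ satisfies the latter inequality, because $pr\ge4\rho$. Thus $\hat x$ and $\nu$ determine $x$ to within $r$. We call this step *unwrapping*.

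**Lemma 5** (Ladder)**.** *Let $b\ge1$ and $n\ge1$ satisfy $10^d\max(2^{-dn}b^\gamma,\,b^{\gamma^2})\le C$. There are $n$ rows of total cost $\lesssim b$ that always determine $x$ to within $b^{-(1-\gamma^n)/2}$ in the sup norm.*

*Proof.* Put $r_k=2^{n-k}b^{-(1-\gamma^k)/2}$ for $0\le k\le n$, so that $r_{k-1}/r_k=2b^{\gamma^k/d}$. Let $\rho_1=\max(1,r_1)\le r_0$, and $\rho_k=r_{k-1}$ for $k\ge2$. Row $k$ uses spacing $r_k$ and period $p_k=\lceil4\rho_k/r_k\rceil\le5\rho_k/r_k$.

For every $k$ we have $p_k^d\le10^db^{\gamma^k}$, which is at most $C$ when $k\ge2$. Also $p_1^d\le\max(5^d,10^d2^{-dn}b^\gamma)\le C$. Give each residue $M_k=\lfloor C/p_k^d\rfloor\ge C/(2p_k^d)$ classes, each of probability $\Phi_\nu/M_k$. By (6), the row costs at most

$$4d\,p_k^d/r_k^2\le4d\,10^d\,4^{k-n}\,b,$$

and these costs sum to $\lesssim b$. The decoder starts from $\hat x=0$ and unwraps the rows in order. □

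**Lemma 6** (Rare classes)**.** *There is $L_1=L_1(d)\ge1$ such that the following holds for integers $N\ge1$, $\ell\ge0$ and any $\delta>0$. At most $8^d(2N+\ell(\ell+1))$ rows, of total cost at most $L_1/(N\delta^2)$, turn an estimate that is always within $2^\ell\delta$ of $x$ in the sup norm into one with mean squared error $\lesssim\delta^2$.*

*Proof.* At level $j\in\{0,\dots,\ell-1\}$ use spacing $2^j\delta$ and period $8$. Put $\mu_j=2(j+1)$ and $N_j=\mu_j+\lfloor2^{-j}N\rfloor$. For each residue $\nu$, include $N_j$ binary rows that fire with probability $(\mu_j/N_j)\Phi_\nu(x)$. This gives the stated number of rows.

Split each of a row's two outcomes over $\lfloor C/2\rfloor\ge C/3$ classes. A row with firing probability $f$ then costs at most $6\int\|\nabla f\|_2^2$. By (6) and $N_j\ge2^{-j}N$, level $j$ costs at most $12d\mu_j^22^{-j}/(N\delta^2)$, which is summable in $j$.

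The decoder visits the levels from $\ell-1$ down to $0$. If some row at the current level fires, it unwraps that row's residue. Otherwise it stops, with sup-norm error at most $2^{j+1}\delta$. By (6), the probability that no row fires at level $j$ is at most $e^{-\mu_j}$. The mean squared error is therefore at most $d\delta^2\big(1+\sum_{j\ge0}(4/e^2)^{j+1}\big)$. □

**Assembling the table.** Let $F$ be the right side of (1), and make unused rows constant. The constants $A_1$, $\varepsilon$ and $A_2$ below depend only on $d$ and are chosen in that order.

*Many rows: $K\ge A_1\log^2B$.* Apply Lemma 6 to $\hat x=0$ with

$$N=\lfloor K/(4\cdot8^d)\rfloor,\qquad\delta^2=L_1/(NB),\qquad\ell=\max(0,\lceil\log_2(1/\delta)\rceil).$$

Since $K\ge A_1$ and $\ell\le1+\log K+\sqrt{K/A_1}$, at most $K$ rows are used when $A_1$ is large. The cost is at most $B$, and $D\lesssim1/(KB)\lesssim F$.

From now on let $K<A_1\log^2B$. The assumption $E\le C^{2/d}$ reads $B\le KC^{1/\gamma}$. For an integer $n\ge K/2$ we have $K\le2^n$, and so $2^{-dn}B^\gamma\le C$. Also $B^\gamma\lesssim B/\log^2B\le A_1C^{1/\gamma}$, and so $B^{\gamma^2}\lesssim C$.

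Hence, for small $\varepsilon$, Lemma 5 applies with $b=\varepsilon B$ and any $n\ge K/2$, at cost at most $B/2$, provided $\varepsilon B\ge1$. If $\varepsilon B<1$, then $B$ and $K$ are bounded, $F\gtrsim1$, and a constant table suffices. Otherwise put $m=K-K_0$.

*Few spare rows: $m\le A_2$.* Take $n=K$. Then $D\lesssim B^{-(1-\gamma^K)}\lesssim F$.

*Many spare rows: $m>A_2$.* Take $n=\lceil(K+K_0)/2\rceil$. Since $n\ge K_0$, the ladder locates $x$ to within $\sqrt{e/(\varepsilon B)}$, and at least $m/2-1$ rows remain. Apply Lemma 6 with $N=\lfloor m/8^{d+1}\rfloor$ and $\delta^2=2L_1/(NB)$, for which some $\ell\lesssim1+\log m$ suffices. When $A_2$ is large, this uses at most $m/2-1$ rows. It costs at most $B/2$ and gives $D\lesssim1/(mB)\lesssim F$. □

The gradient bounds above hold almost everywhere on $\mathbb R^d$. They survive mollification and mixing with $u$, and both operations can be made to change the error arbitrarily little. Theorem 1 therefore also holds for smooth softmax tables.

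### B.3 PROOFS OF THEOREMS 2 AND 3

Constants may now depend on $d$ and $K$. Let $P$ be the marginal law of $Z$, and define

$$\iota=\log\frac{P_X(Z)}{P(Z)},\qquad V_k=\log\big(C\pi_{k,Z_k}(X)\big).$$

Sort the $V_k$ as $V_{(1)}\le\dots\le V_{(K)}$ and set $V_{(K+1)}=\infty$. By (3), $I^\star=\sum_{j<K}t_j$. For any decoder $g$, radius $\delta$ and threshold $\tau$, bounding $P_x(z)$ by $e^\tau P(z)$ gives

$$\Pr\big(\|X-g(Z)\|_2\le\delta,\ \iota\le\tau\big)\le e^\tau(2\delta)^d. \tag{7}$$

**Lemma 7.** *There is $L_2=L_2(d,K)\ge0$ such that for each $t\le\log B$ and $\eta\in(0,1)$, with probability at least $1-3\eta$,*

$$\iota\le\frac d2(\log B-t)+\sum_{k:\,V_k\le t}V_k+(d+1)\log\frac1\eta+L_2 .$$

*Proof.* Take $\Omega$ from Lemma 2 and put $r^2=\eta^2e^t/(4LB)\le1$. Choose a point $y\in\Omega$ in each of the $N\lesssim r^{-d}$ cells that meet $\Omega$, and let $Q=N^{-1}\sum_y\bigotimes_k\frac12(\pi_k(y)+u)$.

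For $x\in\Omega$ in the cell of $y$, call the pair $(k,c)$ *unstable* if $C\pi_{k,c}(x)>e^t$ and $\pi_{k,c}(y)<\pi_{k,c}(x)/2$. An unstable pair satisfies

$$\pi_{k,c}(x)\le4Ce^{-t}\big(\pi_{k,c}(x)-\pi_{k,c}(y)\big)^2 .$$

By (2), the probability of sampling any unstable pair is at most $4e^{-t}LBr^2/\eta=\eta$.

Suppose $X\in\Omega$ and no unstable pair is sampled. Use the component $u$ for rows with $V_k\le t$, and the component $\pi_k(y)$ for the others. This gives $P_X(Z)/Q(Z)\le N4^K\exp\big(\sum_{V_k\le t}V_k\big)$. Finally, Markov's inequality gives $Q(Z)/P(Z)\le1/\eta$ except with probability $\eta$. Multiply the two bounds and take logarithms. □

**Proof of Theorem 2.** Apply Lemma 7 at each of $t_0,\dots,t_K$. Let $i\ge0$ be the least index with $V_{(i+1)}>t_i$. Exactly $i$ rows have $V_k\le t_i$, and their values sum to at most $\sum_{j<i}t_j$. By (3), the bound at $t_i$ reads $\iota\le I^\star+(d+1)\log(1/\eta)+L_2$. It holds with probability at least $1-3(K+1)\eta$, so

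$$\Pr(\iota>I^\star+s)=O(e^{-s/(d+1)})\qquad(s\ge0).$$

Integrating this tail gives $I(X;Z)=\mathbb E\,\iota\le I^\star+O(1)$. By (7), the probability in the theorem is $O(e^{-s/(d+1)}+e^s\varepsilon^{d/2})$, and we take $e^s=\varepsilon^{-\gamma(d+1)/2}$.

For attainability, the Gaussian maximum-entropy bound gives $I(X;Z)\ge\frac d2\log(1/D)-O(1)$. Apply it to the table of Theorem 1. □

**Proof of Theorem 3.** Put $\eta'=\eta/(3K+3)$, and let $g$ be the optimal decoder. By Markov's inequality, $\|X-g(Z)\|_2\le\delta$ except with probability $\eta'$, where $\delta^2=MB^{-(1-\gamma^K)}/\eta'$. Apply (7) with $e^\tau(2\delta)^d=\eta'$. Except with probability $2\eta'$, we obtain

$$\iota\ge I^\star-L_3 \tag{8}$$

for a constant $L_3\ge0$ depending only on $d,K,M,\eta$. Markov's inequality applied to $C^{-K}/P(Z)$ shows that, except with probability $\eta'$,

$$\iota\le\sum_kV_k+\log(1/\eta'). \tag{9}$$

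Let $L_4=(d+1)\log(1/\eta')+L_2$, and define $0<b_0<\dots<b_{K-1}$ by

$$\frac d2\,b_i=L_3+L_4+1+\sum_{j<i}b_j .$$

For $i<K$ we have $t_i\le\gamma\log B$, so $t_i+b_i\le\log B$ once $B_0$ is large. With probability at least $1-\eta$, both (8) and (9) hold, and so does Lemma 7, with parameter $\eta'$, at all $K$ thresholds $t_i+b_i$. We work on this event.

Suppose $i<K$ is the least index with $V_{(i+1)}>t_i+b_i$. Lemma 7 and (3) give

$$\iota\le\frac d2(\log B-t_i-b_i)+\sum_{j<i}(t_j+b_j)+L_4=I^\star-L_3-1,$$

which contradicts (8). Hence $V_{(j+1)}-t_j\le b_j$ for every $j<K$.

By (8) and (9), these $K$ differences sum to at least $-L_3-\log(1/\eta')$. Each is therefore at most $\Lambda=L_3+\log(1/\eta')+\sum_jb_j$ in absolute value. Since $\log(Cs_j)=V_{(K-j+1)}$ and $t_{K-j}=\gamma^j\log B$, the theorem follows. □

### B.4 THE FISHER INFORMATION BOUNDS

For a smooth positive table, the trace of the Fisher information is $\mathcal I(x)=\sum_{k,c}\|\nabla\pi_{k,c}\|_2^2/\pi_{k,c}$. Fix a smooth density $w$ on $U$ that vanishes on the boundary and has finite Fisher information $\mathcal I_w$. The van Trees inequality (Gill & Levit, 1995) states that every decoder has mean squared error at least $d^2/(\int w\,\mathcal I+\mathcal I_w)$ under $w$. Since $w$ is bounded,

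$$D\gtrsim\Big(1+\int_U\mathcal I\Big)^{-1}.$$

If $\pi_k=\mathrm{softmax}(\ell_k)$, row $k$ contributes $\mathrm{tr}(J_{\ell_k}^\top\Sigma_kJ_{\ell_k})\le\|J_{\ell_k}\|_F^2$ to $\mathcal I$, where $\Sigma_k=\mathrm{diag}(\pi_k)-\pi_k\pi_k^\top\preceq I$. A mean logit energy of $E$ thus gives $\int\mathcal I\le KE$. If instead $\mathcal R\le E$ and every entry is at least $\beta/C$, then $\int\mathcal I\le B/\beta$. These are the bounds used in Sections 2 and 5.
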